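# Optimality of Two-Commodity Flows over Time with Storage Is Undecidable for Incommensurable Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact results on continuous-time network flows commonly assume rational transit times. We show that for two commodities this assumption marks the border of decidability. We study fractional flows over time with unlimited storage at the nodes, in acyclic networks with unit capacities, transit times $\alpha$ and $1-\alpha$, and time horizon $16$. The question is whether a given temporally repeated flow is maximum. For each fixed rational $\alpha\in(0,1)$ it can be answered in polynomial time. We prove that for each fixed irrational $\alpha\in(0,1)$ it is undecidable, as is the question whether the flow is quickest. We also determine which sets of irrational parameters occur as the set on which such a flow fails to be maximum: they are exactly the sets cut out by computably enumerable unions of open rational intervals. In particular, the question is undecidable in one fixed graph when the input is a quadratic irrational $\alpha$. The proof makes the dual linear program, which lives in a space of measures, simulate a counter machine.

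**Keywords** Flows over Time · Multicommodity Flows · Linear Programming in Measure Spaces · Duality Theory · Undecidability

**Mathematics Subject Classification** 90B10 · 90C48 · 90C46 · 03D35

## 1 Introduction

Testing a given solution for optimality is a basic task of network flow theory. We study this task for *flows over time*, in the classical model where

- each arc has a constant capacity and a constant transit time,
- flow is divisible and may enter an arc at any real point in time,
- flow may be stored at the nodes.

If all transit times and the time horizon are multiples of a common unit, time expansion reduces the problem to a finite linear program. Otherwise the linear program is infinite. One may hope that this is only a technical obstacle, and that a suitable continuous-time theory of residual networks and potentials would remove it. We show that for two commodities no effective optimality test exists, whichever pair of incommensurable transit times is used.

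**Related Literature** Ford and Fulkerson [4] show that a single commodity always has a maximum flow over time that is temporally repeated. Their theorem remains true in continuous time with real transit times (see [3,15]). Hall, Hippler, and Skutella [5] prove that multicommodity flows over time are NP-hard, and Fleischer and Skutella [2] give an approximation scheme for the quickest multicommodity flow problem with storage. Minimum cost flows over time are NP-hard by Klinz and Woeginger [8], and PP-hard in a fixed graph by recent work of Kamiyama [7]. These lower bounds concern rational data, for which the problems are decidable.

Philpott [13] formulates the continuous-time shortest path problem as a linear program in a space of measures. Koch and Nasrabadi [9], whose paper is our starting point, extend this approach to negative transit times. Their motivation is the optimality test for flows over time. They obtain a piecewise analytic optimal dual solution under assumptions that include time windows and rational transit times, and they give an example involving $\sqrt2$ in which the optimum is not attained. In [10] they derive optimality conditions for minimum cost flows, again for rational transit times.

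Our problem is a separated continuous linear program with time-delays. Without delays, Weiss [17] gives a simplex-type method that solves such programs exactly. Pullan [14] treats rational delays by transforming them away. We know of no earlier undecidability result for these programs or for the optimization of fractional flows over time.

Several ingredients of our proof have precedents. Itai [6] expresses finite linear systems by static two-commodity flows. The facts on fractional parts in Lemma 6 belong to the classical theory of the sequence $n\alpha$ (see Sós [16] and O'Bryant [12]). Ben-Amram, Genaim, and Masud [1] simulate counter machines by linear constraint loops with integer variables and one irrational coefficient. The preprints [18,19] do without the irrational coefficient, and [18], like us, uses clocks to spread a zero test over many steps. Our variables are real, and we use none of these results on loops.

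**Our Contribution** We consider acyclic unit-capacity networks with storage, transit times $\alpha$ and $1-\alpha$, and time horizon $16$. A temporally repeated flow is given by a family of arc-disjoint paths. Scaling time turns any two positive transit times $p,q$, with horizon $16(p+q)$, into this form.

Theorem 1 characterizes the sets of irrational $\alpha$ on which the given flow can fail to be maximum. They are exactly the sets cut out by computably enumerable unions of open rational intervals. Theorem 2 deduces that, for fixed $\alpha$, optimality is decidable *if and only if* $\alpha$ is rational. Thus the transit times $1$ and $\sqrt2$ already give an undecidable problem. We also obtain undecidability in a fixed graph, and a two-commodity network in which every optimal dual solution has jumps that are dense in an interval.

The results use two commodities and the possibility of storage. They concern the question whether a given flow can be improved. We make no claim about the model without storage, or about deciding whether prescribed demands can be met within a prescribed horizon.

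Section 2 defines the problem and its dual. Section 3 shows that linear inequalities along an irrational rotation can generate a clock and run a counter machine. Section 4 turns these inequalities into equations between measures with time windows. Section 5 builds a network whose complementary slackness conditions are these equations and proves the main results. Four technical lemmas are proved in Appendix A.

## 2 Problem description and formulation

A *network* is a finite acyclic directed graph $G=(V,E)$, possibly with parallel arcs, with positive integer capacities $u_e$ and transit times $\tau_e>0$. It has four distinct terminals: sources $s_1,s_2$ without entering arcs and sinks $t_1,t_2$ without leaving arcs.

Let $\Theta$ be a time horizon. For $i=1,2$, the rate at which commodity $i$ enters arc $e$ is a measurable function $x_e^i:\mathbb R\to\mathbb R_{\ge0}$ that vanishes outside $[0,\Theta-\tau_e]$. The *storage* of commodity $i$ at node $v$ is
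$$
Y_v^i(\theta):=\sum_{e\text{ enters }v}\int_{-\infty}^{\theta-\tau_e}x_e^i(\vartheta)\,d\vartheta-\sum_{e\text{ leaves }v}\int_{-\infty}^{\theta}x_e^i(\vartheta)\,d\vartheta .
$$
We write $|x^i|:=Y^i_{t_i}(\Theta)$ and call $|x|:=|x^1|+|x^2|$ the *value* of $x$. The maximum two-commodity flow over time problem is
$$
\begin{aligned}
\max\quad&|x|\\
\text{s.t.}\quad&x_e^1+x_e^2\le u_e&&\forall e\in E,\\
&Y_v^i\ge0&&\forall i,\ v\ne s_i,\\
&Y_v^i(\Theta)=0&&\forall i,\ v\ne s_i,t_i .
\end{aligned}\tag{LP}
$$
A feasible solution is a *flow*. A flow $x$ is *quickest* if no flow with a smaller horizon delivers at least $|x^i|$ for both $i$. Piecewise constant and piecewise linear functions always have finitely many pieces, and $\mathbb N$ contains $0$.

The next three lemmas are proved in Appendix A.

**Lemma 1** *(a) If $x$ satisfies the first two constraints of* (LP)*, then some flow has the same values $|x^1|,|x^2|$. It can be chosen piecewise constant if $x$ is.*

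*(b) If $x$ is a flow with horizon $\Theta$ and $0<\eta<\Theta$, then some flow with horizon $\Theta-\eta$ delivers at least $|x^i|-\eta\sum_eu_e$ for both $i$.*

Let $\mathcal P$ be a family of paths, each leading from $s_1$ to $t_1$ or from $s_2$ to $t_2$, that uses every arc $e$ at most $u_e$ times. Let $\tau(P)$ be the total transit time of $P$. The *temporally repeated flow* $x^{\mathcal P}$ feeds each $P\in\mathcal P$ at rate $1$ during $[0,\Theta-\tau(P))$ and never waits.

A *pattern* consists of a graph with terminals as above, unit capacities, a partition of the arcs into two classes, and such a family $\mathcal P$. For $\alpha\in(0,1)$, we give the two classes the transit times $\alpha$ and $1-\alpha$ and set $\Theta:=16$.

> TWO-COMMODITY OPTIMALITY PROBLEM, TCO($\alpha$)
>
> *Input:* A pattern.
>
> *Task:* Decide whether $x^{\mathcal P}$ is a maximum flow for the parameter $\alpha$.

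The input is a finite combinatorial object and contains no real numbers. It will be convenient to construct slightly more general networks.

**Lemma 2** *Consider a network with a path family as above and transit times $p_e\alpha+q_e(1-\alpha)$, where $p_e,q_e\in\mathbb N$. From these data one can compute a pattern whose paths have the same terminals and transit times and in which, for every $\alpha$ and every horizon, flows attain the same pairs $(|x^1|,|x^2|)$.*

For a pattern, let $\Delta(\alpha)\ge 0$ be the supremum of (LP) minus $|x^{\mathcal P}|$.

**Lemma 3** *For a pattern with $m$ arcs, $\Delta$ is Lipschitz-continuous with constant $3m^2$. If $\alpha$ is rational with denominator $q$, then $\Delta(\alpha)$ is rational and computable in time polynomial in $q$ and the size of the pattern.*

### 2.1 Dual formulation in measure spaces

Let $V_i$ and $E_i$ be the sets of nodes and arcs on $s_i$-$t_i$-paths. A *dual solution* assigns to each $i$ and each $v\in V_i$ a probability measure $\mu_v^i$ on $[0,\Theta]$. The source $s_i$ must receive the Dirac measure $\delta_0$, and the sink $t_i$ must receive $\delta_\Theta$. The distribution function $F_v^i$ of $\mu_v^i$ serves as a node potential. Put
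$$
h_e^i(\theta):=F_v^i(\theta)-F_w^i(\theta+\tau_e)\qquad\forall e=(v,w)\in E_i,
$$
and $h_e^i:=0$ for $e\notin E_i$. The *value* of the dual solution is
$$
\sum_{e\in E}u_e\int_{\mathbb R}\max\{0,h_e^1,h_e^2\}\,d\theta. \tag{1}
$$

**Lemma 4 (Weak duality)** *The value of any flow is at most the value of any dual solution.*

*Proof* The total amounts $\int x_e^i$ form a static $s_i$-$t_i$-flow in an acyclic graph. Hence $x_e^i=0$ almost everywhere for $e\notin E_i$. Since $Y_{s_i}^i(0)=0$ and all other storages are nonnegative, Fubini's theorem gives
$$
|x^i|\le\sum_{v\in V_i}\int Y_v^i\,d\mu_v^i=\sum_{e\in E_i}\int x_e^i\,h_e^i\,d\theta .
$$
Now sum over $i$ and use the capacity constraints. □

The integral of $h_e^i$ is the mean of $\mu_w^i$, minus the mean of $\mu_v^i$, minus $\tau_e$. Therefore every $s_i$-$t_i$-path $P$ satisfies
$$
\sum_{e\in P}\int_{\mathbb R} h_e^i\,d\theta=\Theta-\tau(P). \tag{2}
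$$

## 3 Linear inequalities along an irrational rotation

From here until the end of Section 5.1, $\alpha\in(0,1)$ is irrational. All systems and constants that we construct are independent of $\alpha$, and all claims about them hold for every such $\alpha$. Put
$$
f(n):=\lfloor n\alpha\rfloor,\qquad \xi_n:=n\alpha-f(n),\qquad \omega_n:=f(n)-f(n-1)\in\{0,1\}.
$$

A *switched system* consists of an initial vector $z(0)\in\{0,1\}^d$ and integer matrices $A_0,B_0,A_1,B_1$. A *solution* is a sequence $z(1),z(2),\ldots\in\mathbb R^d_{\ge0}$ with
$$
A_{\omega_n}z(n)+B_{\omega_n}z(n-1)\ge0\qquad\forall n\ge1. \tag{3}
$$
For an integer $K\ge1$, the solution is *$K$-bounded* if all coordinates of $z(n)$ are at most $K^n$.

Equations are written as pairs of inequalities. The sequences $1$, $n$, $f(n)$, and the indicator of $n=0$ satisfy recurrences of this form. We therefore use them freely as additional coordinates.

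### 3.1 A clock

Let $g(1),g(2),\ldots\in\mathbb N$ be a sequence depending on $\alpha$. We call $g$ a *guard* if there are a switched system and an integer $K$ such that the system has a $K$-bounded solution and, in every solution, a fixed integer linear form in $(z(n-1),z(n))$ equals $g(n)$ for all $n\ge1$.

A *guarded system* is a switched system with finitely many further conditions
$$
\text{if } g(n)=0,\text{ then }\lambda(z(n-1),z(n))\ge0, \tag{4}
$$
where $g$ is a guard and $\lambda$ is an integer linear form.

**Lemma 5** *Given a guarded system and $K$, one can compute a switched system with additional coordinates and an integer $K'$ with the following properties. Every solution of the new system restricts to a solution of the guarded system. Every $K$-bounded solution of the guarded system extends to a $K'$-bounded solution of the new system.*

*Proof* Consider one condition (4), and let $\Lambda:=K\max\{1,\|\lambda\|_1\}$. Add a copy of the system defining $g$, with $B_0,B_1$ multiplied by $\Lambda$. Its solutions are exactly the original solutions multiplied by $\Lambda^n$. So $\Lambda^ng(n)$ is an integer linear form in the new coordinates. Replace (4) by
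$$
\lambda(z(n-1),z(n))+\Lambda^ng(n)\ge0 .
$$
If $g(n)=0$, this is the required inequality. If $g(n)\ge1$, it holds for every $K$-bounded $z$. □

In particular, we may use guarded systems to show that further sequences are guards.

For $n\ge1$, let $c_>(n)$ and $c_<(n)$ count the indices $1\le j<n$ with $\xi_j>\xi_n$ and $\xi_j<\xi_n$, respectively. Thus $c_<(n)=n-1-c_>(n)$. We call $n$ a *high record* if $c_>(n)=0$ and a *low record* if $c_<(n)=0$. The index $1$ is the only record of both kinds. Both kinds occur infinitely often, because the $\xi_n$ are dense in $(0,1)$.

Let $\mathrm{lo}(n)$ and $\mathrm{hi}(n)$ be the last low and high record up to $n$, with $\mathrm{lo}(0):=1$ and $\mathrm{hi}(0):=0$. Put $\beta(n):=1$ if $\mathrm{hi}(n)>\mathrm{lo}(n)$, and $\beta(n):=0$ otherwise. We call $n$ a *tick* if $\beta(n-1)=1$ and $\beta(n)=0$. There are infinitely many ticks $n_1<n_2<\cdots$, all of them low records, and $n_1\ge2$. Put $n_0:=0$.

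**Lemma 6** *(a) With $c_>(0):=0$, we have $c_>(n)=c_>(n-1)+(n-1)\omega_n-f(n-1)$ for $n\ge1$.*

*(b) Every record $n$ satisfies $n=\mathrm{lo}(n-1)+\mathrm{hi}(n-1)$.*

*(c) For $k\ge1$ we have $n_k\ge2n_{k-1}+1$.*

*Proof* For $1\le j<n$, the integer
$$
f(n)-f(j)-f(n-j)=\xi_j+\xi_{n-j}-\xi_n \tag{5}
$$
equals $1$ if $\xi_j>\xi_n$ and $0$ otherwise. Summing over $j$ gives $c_>(n)=(n-1)f(n)-2\sum_{j<n}f(j)$. Taking differences yields (a).

Part (b) holds for $n=1$ by definition. If $n\ge2$ is a record, then (5) does not depend on $j$. Hence $j\mapsto n-j$ reverses the order of $\xi_1,\ldots,\xi_{n-1}$. It thus maps the index $\mathrm{lo}(n-1)$ of the minimum to the index $\mathrm{hi}(n-1)$ of the maximum.

For (c), apply (b) to $n_k$ and use $\mathrm{hi}(n_k-1)>\mathrm{lo}(n_k-1)\ge n_{k-1}$. □

Let $\chi(n):=1$ if $n$ is a tick, and $\chi(n):=0$ otherwise.

**Lemma 7** *The sequences $\chi$ and $1-\chi$ are guards.*

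*Proof* All sequences in this proof grow at most linearly, so the boundedness requirement is met. By Lemma 6(a), $c_>$ and $c_<$ are guards.

Introduce nondecreasing coordinates $a,b$ with $a(0)=1$, $b(0)=0$, and require
$$
\begin{aligned}
a(n)&=a(n-1)+b(n-1)=n&&\text{if }c_<(n)=0,\\
b(n)&=a(n-1)+b(n-1)=n&&\text{if }c_>(n)=0 .
\end{aligned}
$$
By Lemma 6(b), $(\mathrm{lo},\mathrm{hi})$ is a solution. Every solution satisfies $a\ge\mathrm{lo}$ and $b\ge\mathrm{hi}$ by monotonicity. If $n$ is the first record after $m$, then
$$
a(m)+b(m)\le a(n-1)+b(n-1)=n=\mathrm{lo}(m)+\mathrm{hi}(m).
$$
So the solution is unique. Consequently the increment $g(n)$ of $\mathrm{lo}+\mathrm{hi}$ from $n-1$ to $n$ is a guard. It vanishes exactly when $n$ is not a record.

The sequence $\beta$ is now determined by $\beta(0)=0$ and three guarded equations:

- $\beta(n)=\beta(n-1)$ if $g(n)=0$,
- $\beta(n)=0$ if $c_<(n)=0$,
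- $\beta(n)=1-\mathbf 1_{\{n-1=0\}}$ if $c_>(n)=0$.

Finally, $\chi(n)$ is the only nonnegative number with
$$
\beta(n-1)-\beta(n)\le\chi(n)\le\min\{\beta(n-1),\,1-\beta(n)\}. \qquad\square
$$

### 3.2 Counter machines

A *machine* has finitely many states, among them a start state $q_0$ and a halting state. It has $r\ge2$ counters with values in $\mathbb N$, initially zero. Its steps are numbered $k=1,2,\ldots$. Each state other than the halting state carries one of the following instructions.

- *Increment:* add $1$ to counter $i$ and go to a given state.
- *Test:* if counter $i$ is zero, go to one given state; otherwise subtract $1$ and go to another.
- *Read:* overwrite counters $1$ and $2$ by $n_{k-1}$ and $f(n_{k-1})$, where $k$ is the current step, and go to a given state.

Without the last instruction these are ordinary counter machines, which can carry out any computation [11]. Read instructions give access to approximations of $\alpha$. By induction, all counter values before step $k$ are at most $n_{k-1}$.

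We represent $c\in\mathbb N$ by $\gamma(c):=(1,c,c^2)$. The invertible linear map
$$
J(y_0,y_1,y_2):=(y_0,\ y_0+y_1,\ y_0+2y_1+y_2)
$$
sends $\gamma(c)$ to $\gamma(c+1)$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the vectors $\gamma(c)$. A distribution with variance zero is concentrated at one point:
$$
\gamma(c)=\sum_j\lambda_j\gamma(j),\ \ \lambda_j\ge0\quad\Longrightarrow\quad\lambda_j=0\ \text{ for all }j\ne c. \tag{6}
$$
Indeed, the hypothesis gives $\sum_j\lambda_j(j-c)^2=0$. This will prevent a fractional solution from taking both branches of a test.

**Lemma 8** *Given a machine, one can compute a switched system and an integer $K$ such that the system has a $K$-bounded solution if the machine runs forever, and has no solution if the machine halts.*

*Proof* By Lemmas 5 and 7, we may impose different constraints at ticks and at other times.

Each increment or read instruction yields one *rule*. Each test yields a *zero rule* and a *decrement rule*. A rule leaves one state and enters one state. The unknowns are the following triples:

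- $X_{q,i}$ for each state $q$ and $1\le i\le r$,
- $W_1$ and $W_2$,
- $Z_{\rho,i}$ for each rule $\rho$ and $1\le i\le r+2$.

Initially $X_{q_0,i}=W_1=W_2=\gamma(0)$, and all other triples vanish.

If $n$ is not a tick, we require:

(N) The triples $X_{q,i},W_1,W_2$ keep their values, and each $Z_{\rho,i}(n)-JZ_{\rho,i}(n-1)$ is a nonnegative multiple of $\gamma(0)$.

If $n$ is a tick, write $y_{\rho,i}:=Z_{\rho,i}(n-1)$. For $i\le r$ define
$$
\mathrm{pre}_{\rho,i}:=\begin{cases}Jy_{\rho,i}&\text{if $\rho$ decrements counter $i$,}\\ y_{\rho,i}&\text{otherwise,}\end{cases}
$$
$$
\mathrm{post}_{\rho,i}:=\begin{cases}Jy_{\rho,i}&\text{if $\rho$ increments counter $i$,}\\ y_{\rho,r+i}&\text{if $\rho$ is a read rule and $i\le2$,}\\ y_{\rho,i}&\text{otherwise.}\end{cases}
$$
We require:

(T1) For each $\rho$, the triples $y_{\rho,1},\ldots,y_{\rho,r+2}$ have the same first coordinate, called the *weight* of $\rho$. If $\rho$ is a zero rule for counter $i$, the second coordinate of $y_{\rho,i}$ vanishes.

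(T2) $X_{q,i}(n-1)=\sum_{\rho\text{ leaves }q}\mathrm{pre}_{\rho,i}$ for all $q,i$, and $W_i(n-1)=\sum_\rho y_{\rho,r+i}$ for $i=1,2$.

(T3) $X_{q,i}(n)=\sum_{\rho\text{ enters }q}\mathrm{post}_{\rho,i}$ for all $q,i$, and $W_1(n)=\gamma(n)$, $W_2(n)=\gamma(f(n))$.

(T4) Each $Z_{\rho,i}(n)$ is a nonnegative multiple of $\gamma(0)$.

These constraints are linear. The sequences in (T3) are available because $\gamma(n)=J\gamma(n-1)$ and $\gamma(f(n))=J^{\omega_n}\gamma(f(n-1))$.

Suppose first that a solution exists. By (N) and (T4), every $Z_{\rho,i}(n)$ lies in $\mathcal C$. Let the machine be in state $q$ with counter values $c_1,\ldots,c_r$ before step $k$. We claim that for $n_{k-1}\le n<n_k$,
$$
X_{q,i}(n)=\gamma(c_i),\quad X_{q',i}(n)=0\ \ (q'\ne q),\quad W_1(n)=\gamma(n_{k-1}),\quad W_2(n)=\gamma(f(n_{k-1})). \tag{7}
$$
For $k=1$ this follows from the initial values and (N).

Assume (7) for $k$ and consider the tick $n_k$. An element of $\mathcal C$ with first coordinate zero vanishes, and $J$ preserves first coordinates. By (T1) and (T2), only rules leaving $q$ have nonzero triples, and their weights sum to $1$. In particular, $q$ is not the halting state.

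If $q$ tests counter $i$, then $\gamma(c_i)$ is the sum of two triples. The one from the zero rule is a multiple of $\gamma(0)$. The one from the decrement rule is a nonnegative combination of vectors $\gamma(j)$ with $j\ge1$. By (6), the rule that does not apply to $c_i$ has weight zero.

So in every case only the rule executed in step $k$ has nonzero triples. Since $J$ is invertible, (T2) determines them. Then (T3) and (N) give (7) for $k+1$. It follows that the machine never halts.

Conversely, suppose that the machine runs forever. Define $X$ and $W$ by (7). For the rule $\rho$ executed in step $k$, condition (T2) asks for $Z_{\rho,i}(n_k-1)=\gamma(j)$ with some $j\le n_{k-1}$. Put $n^*:=n_k-1-j$. Lemma 6(c) and $n_1\ge2$ give $n^*\ge\max\{n_{k-1},1\}$. Set
$$
Z_{\rho,i}(n):=\begin{cases}0&n_{k-1}\le n<n^*,\\ \gamma(n-n^*)&n^*\le n<n_k,\end{cases}
$$
and let the triples of all other rules vanish for $n_{k-1}\le n<n_k$. All constraints hold, and at time $n\ge1$ every coordinate is at most $n^2\le3^n$. Lemma 5 completes the proof. □

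## 4 Equations in measures with time windows

We now place the vector $z(n)$, scaled down geometrically, at the point $\xi_n$. In this way an infinite computation fits into a bounded time interval.

For a measure $\mu$, let $\sigma_\tau\mu(B):=\mu(B-\tau)$. A *term* is an expression $\sigma_\tau\mu$, where $\mu$ is an unknown and $\tau\in\{0,-\alpha,1-\alpha\}$. The *window* of an unknown is a closed interval that must contain its support.

A *measure system* has finitely many unknown finite nonnegative Borel measures, each with window $[0,\alpha]$ or $[\alpha,1]$. Each of its finitely many equations says that an integer combination of terms and $\delta_0$ vanishes.

**Lemma 9** *Given a switched system and $K$, one can compute a measure system with the following properties. If the switched system has a $K$-bounded solution, then the measure system has a solution in which every measure has mass at most $1$. If the measure system has a solution, then so does the switched system.*

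*Proof* Add a coordinate $z_0$ with $z_0(0)=1$, together with the constraints $z_0(n)=Kz_0(n-1)$ and $z_j(n)\le z_0(n)$ for all $j$. Let $D$ be the largest absolute row sum of the resulting matrices $(A_\ell\ B_\ell)$, and put $R:=(D+1)K$.

For $\ell=0,1$ we take vectors $\kappa_\ell,\pi_\ell,\zeta_\ell$ of unknown measures. Their window is $[\alpha,1]$ for $\ell=0$ and $[0,\alpha]$ for $\ell=1$. The equations are
$$
A_\ell\kappa_\ell+B_\ell\pi_\ell=\zeta_\ell\qquad(\ell=0,1), \tag{8}
$$
$$
R\,(\sigma_{-\alpha}\pi_0+\sigma_{1-\alpha}\pi_1)=\kappa_0+\kappa_1+z(0)\,\delta_0 . \tag{9}
$$
Note that $\xi_{n-1}=\xi_n-\alpha+\omega_n$. In particular, $\xi_n$ lies in the window with index $\omega_n$.

Given a $K$-bounded solution $z$, put
$$
\kappa_\ell:=\sum_{n\ge1:\ \omega_n=\ell}R^{-n}z(n)\,\delta_{\xi_n},\qquad
\pi_\ell:=\sum_{n\ge1:\ \omega_n=\ell}R^{-n}z(n-1)\,\delta_{\xi_n}.
$$
Then (9) holds, and the measures $\zeta_\ell$ defined by (8) are nonnegative by (3). All masses are at most $D\sum_{n\ge1}(K/R)^n=1$.

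Conversely, take a solution of (8) and (9). The added constraints give
$$
\kappa_{\ell,j}\le\kappa_{\ell,0}=K\pi_{\ell,0}\qquad\forall \ell,j. \tag{10}
$$
For $n\in\mathbb Z$, let $m_n$ be the mass of $\kappa_{0,0}+\kappa_{1,0}$ on $n\alpha+\mathbb Z$. Evaluating coordinate $0$ of (9) on this set yields
$$
(R/K)\,m_{n+1}=m_n+\mathbf 1_{\{n=0\}} .
$$
Hence $m_{-n}=(R/K)^nm_0$ for $n\ge0$. The measures are finite and $R>K$, so
$$
m_0=0,\qquad m_n=(K/R)^n\quad(n\ge1). \tag{11}
$$
By (10), $\kappa_0$ and $\kappa_1$ have no atoms at $0$ or $1$. Evaluating (9) at the point $1$ gives $\pi_1(\{\alpha\})=0$, and then $\kappa_1(\{\alpha\})=0$ by (10).

We have $\xi_1=\alpha$ and $\omega_1=0$, and for $n\ge2$ the point $\xi_n$ lies in only one window. Thus, for every $n\ge1$, the vector $\kappa_\ell$ has no atom at $\xi_n$ unless $\ell=\omega_n$. Define $z(n):=R^n\kappa_{\omega_n}(\{\xi_n\})$.

Now evaluate (9) at $\xi_{n-1}$. One of the points $\xi_{n-1}+\alpha$ and $\xi_{n-1}+\alpha-1$ is $\xi_n$, and the other lies outside $[0,1]$. We obtain $\pi_{\omega_n}(\{\xi_n\})=R^{-n}z(n-1)$. Evaluating (8) at $\xi_n$ then gives (3). □

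To realize these equations in a network we need a normal form. A *paired system* has finitely many unknown *probability* measures $\mu_j$. Each has a *sort* in $\{1,2\}$ and a window $[a_j,b_j]$ with endpoints in $\mathbb Z\cup(\mathbb Z+\alpha)$. The equations have the form
$$
\bar\nu_k^1-\nu_k^1=\bar\nu_k^2-\nu_k^2\qquad(k=1,\ldots,p), \tag{12}
$$
where $\nu_k^i$ and $\bar\nu_k^i$ are terms whose unknowns have sort $i$. We require in addition:

- Every unknown occurs in some equation.
- Every window lies in $[3,9]$, and so does $[a_j,b_j]+\tau$ for every term $\sigma_\tau\mu_j$ that occurs.
- The first equation is $\delta_9-\delta_3=\delta_9-\delta_3$. It is written with four unknowns that have one-point windows and occur nowhere else.

A solution is *ordered* if, for all $k$ and $i$, the distribution function of $\nu_k^i$ is everywhere at least that of $\bar\nu_k^i$. The following lemma is proved in Appendix A.

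**Lemma 10** *Given a measure system, one can compute a paired system with the following properties. If the measure system has a solution with all masses at most $1$, then the paired system has an ordered solution. From any solution of the paired system one obtains a solution of the measure system by translating and restricting some of its measures.*

## 5 Undecidability of optimality

### 5.1 The network of a paired system

Fix a paired system. Besides the terminals, our network has nodes $v_k,w_k$ for each equation and a node $y_j$ for each unknown.

We give the sources, the nodes $v_k$, the nodes $w_k$, the nodes $y_j$, and the sinks the *offsets* $o=0,1,2,3,4$, respectively. *Local time* $\theta$ at a node $v$ means real time $\theta+o(v)$. An arc $e=(v,w)$ then has the local transit time $\tau_e+o(v)-o(w)$, which may be negative. The horizon $16$ is local time $12$ at the sinks.

The arcs are as follows. In the last three rows, $i$ is the sort of $\mu_j$.

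| arc | capacity | local transit time | real transit time |
|---|---|---|---|
| $(s_i,v_k)$, $i=1,2$ | $2$ | $0$ | $1$ |
| *shared arc* $(v_k,w_k)$ | $2$ | $0$ | $1$ |
| *tie* $(v_k,y_j)$, if $\nu_k^i=\sigma_\tau\mu_j$ | $2$ | $-\tau$ | $2-\tau$ |
| *tie* $(w_k,y_j)$, if $\bar\nu_k^i=\sigma_\tau\mu_j$ | $2$ | $-\tau$ | $1-\tau$ |
| *main arc* $(y_j,t_i)$ | number of ties entering $y_j$ | $0$ | $1$ |
| *entry arc* $(s_i,y_j)$ | $1$ | $b_j$ | $3+b_j$ |
| *exit arc* $(y_j,t_i)$ | $1$ | $12-a_j$ | $13-a_j$ |

Every real transit time is positive and has the form required in Lemma 2, with coefficients independent of $\alpha$. The set $V_i$ consists of $s_i$, $t_i$, all $v_k$ and $w_k$, and the nodes $y_j$ of sort $i$.

The family $\mathcal P$ contains one path through each tie. This path is $s_i,v_k,y_j,t_i$ or $s_i,v_k,w_k,y_j,t_i$, where $i$ is the sort of $\mu_j$ and the last arc is the main arc. Since $|\tau|<1$, the flow $x^{\mathcal P}$ with horizon $16$ has the following rates throughout the local time interval $[1,11]$:

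- the arcs $(s_i,v_k)$ and the main arcs are saturated;
- each shared arc carries both commodities at rate $1$;
- each tie carries one commodity at rate $1$;
- entry and exit arcs are unused.

**Lemma 11** *Suppose that the paired system has an ordered solution, and let $15\le\Theta\le16$. Then there is a dual solution of value $\sum_{P\in\mathcal P}(\Theta-\tau(P))$. In particular, for $\Theta=16$ the flow $x^{\mathcal P}$ is maximum and quickest.*

*Proof* In local time, assign $\nu_k^i$ to $v_k$ and $\bar\nu_k^i$ to $w_k$ for commodity $i$, and assign $\mu_j$ to $y_j$. The sinks receive $\delta_{\Theta-4}$, where $11\le\Theta-4\le12$.

On each tie we have $h_e^i=0$, by the choice of its local transit time. On entry and exit arcs we have $h_e^i\le0$, because $\mu_j$ is supported in $[a_j,b_j]$. These arcs contribute nothing to (1).

On the arcs $(s_i,v_k)$ and the main arcs we have $h_e^i\ge0$, since all measures at inner nodes are supported in $[3,9]$. On shared arcs we have $h_e^1=h_e^2$ by (12), and this function is nonnegative because the solution is ordered. Each arc $e$ of these three kinds lies on exactly $u_e$ paths of $\mathcal P$.

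Therefore (1) is the sum of the left-hand sides of (2) over all $P\in\mathcal P$, which proves the first claim. Lemma 4 shows that $x^{\mathcal P}$ is maximum for $\Theta=16$. It also shows that every flow with a horizon in $[15,16)$, and hence with any horizon below $16$, has a smaller value. □

**Lemma 12** *Suppose that the paired system has no solution. Then some piecewise constant flow with horizon $16$ delivers more of each commodity than $x^{\mathcal P}$. In particular, $x^{\mathcal P}$ is neither maximum nor quickest.*

*Proof* Let the $\mu_j$ range over all probability measures on their windows. The tuples
$$
(\bar\nu_k^1-\nu_k^1-\bar\nu_k^2+\nu_k^2)_{k=1,\ldots,p}
$$
form a convex, weak-$*$ compact subset of the dual of $C[3,9]^p$. This set does not contain $0$. By the Hahn–Banach separation theorem, there are continuous functions $\varphi_k$ such that
$$
\sum_k\int\varphi_k\,d(\bar\nu_k^1-\nu_k^1-\bar\nu_k^2+\nu_k^2) \tag{13}
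$$
is bounded below by a positive constant. This property survives small uniform perturbations. We may thus take the $\varphi_k$ continuous and piecewise linear on $\mathbb R$, and zero outside $[2,10]$.

Give each occurrence of a term the sign it has in (13). Let $\Phi_j(\theta)$ be the sum of $\pm\varphi_k(\theta+\tau)$ over all occurrences $\sigma_\tau\mu_j$ of the unknown $\mu_j$, where $k$ is the equation of the occurrence. Then $\Phi_j$ vanishes outside $[1,11]$, and (13) equals $\sum_j\int\Phi_j\,d\mu_j$. Put
$$
\phi_j:=\min_{[a_j,b_j]}\Phi_j,\qquad M_i:=\sum_{j\text{ of sort }i}\phi_j .
$$
Choosing Dirac measures at the minimizers shows $M_1+M_2>0$. Changing $\varphi_1(9)-\varphi_1(3)$ changes $M_1$ by the same amount and $M_2$ by the opposite amount. We may therefore assume that $M_1>0$ and $M_2>0$.

Define the continuous piecewise linear function
$$
\Psi_j(\theta):=\begin{cases}\Phi_j(\theta)-(\Phi_j(a_j)-\phi_j)\max\{0,\theta-a_j+1\}&\theta\le a_j,\\ \phi_j&\theta\ge a_j .\end{cases}
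$$
It vanishes for $\theta\le1$ and satisfies $\Psi_j\le\Phi_j$ on $(-\infty,b_j]$. Let $L$ be a common Lipschitz constant of the $\Phi_j$. For $\epsilon>0$ we modify $x^{\mathcal P}$ as follows, in local time.

1. On the shared arc of equation $k$, add $\epsilon\varphi_k'$ to commodity $1$ and $-\epsilon\varphi_k'$ to commodity $2$.
2. On each tie of equation $k$, add $\pm\epsilon\varphi_k'$ to the commodity it carries, with the sign of its term.
3. Send flow at rate $\epsilon\max\{0,\Psi_j'\}$ into the exit arc of $y_j$. Reduce the rate on its main arc by $\epsilon\max\{0,-\Psi_j'\}$.
4. Let the entry arc deliver flow to $y_j$ at rate $\epsilon L$ during $[b_j,11]$.

The changes on shared arcs, ties, and main arcs take place during $[1,11]$. For small $\epsilon$, all rates therefore remain nonnegative and within the capacities. The flow on an entry arc starts at time $0$ or later. The flow on an exit arc enters by local time $a_j$ and so arrives by local time $12$.

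The storage at $v_k$ and $w_k$ remains zero for both commodities. By Step 2, the additional amount that reaches $y_j$ through ties up to local time $\theta$ is $\epsilon\Phi_j(\theta)$. For $\theta\le b_j$, the storage at $y_j$ is thus $\epsilon(\Phi_j(\theta)-\Psi_j(\theta))\ge0$. For $b_j\le\theta\le11$ it is
$$
\epsilon\bigl(\Phi_j(\theta)-\phi_j+L(\theta-b_j)\bigr)\ge\epsilon\bigl(\Phi_j(b_j)-\phi_j\bigr)\ge0,
$$
and afterwards it is constant.

By Step 3, the amount reaching $t_i$ grows by $\epsilon M_i>0$. Lemma 1(a) removes the flow left at the nodes $y_j$ and gives the required flow. Lemma 1(b), applied with a small $\eta$, shows that $x^{\mathcal P}$ is not quickest. □

### 5.2 Main results

Call a set $U$ of irrational numbers in $(0,1)$ *effectively open* if some program enumerates open intervals with rational endpoints such that an irrational $\alpha\in(0,1)$ belongs to $U$ exactly when it lies in one of them. The list may be finite or empty. The *failure set* of a pattern is the set of irrational $\alpha\in(0,1)$ for which $x^{\mathcal P}$ is not maximum.

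**Theorem 1 (Characterization)** *A set $U$ of irrational numbers in $(0,1)$ is the failure set of a pattern if and only if it is effectively open. Such a pattern can be computed from a program that enumerates the intervals. For this pattern and irrational $\alpha$, the flow $x^{\mathcal P}$ is quickest if and only if $\alpha\notin U$.*

*Proof* Consider a pattern with $m\ge1$ arcs. By Lemma 3, the set of $\alpha\in(0,1)$ with $\Delta(\alpha)>0$ is the part of $(0,1)$ covered by the open intervals with rational centre $\alpha'\in(0,1)$ and radius $\Delta(\alpha')/(3m^2)$. These intervals can be enumerated. So every failure set is effectively open.

Conversely, let a program for $U$ be given. We build a machine that repeats the following round. It reads a pair $(n,f(n))$ and runs the program for $n$ steps. If $n>0$ and one of the intervals listed contains
$$
\Bigl[\frac{f(n)}{n},\ \frac{f(n)+1}{n}\Bigr],
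$$
it halts. This closed interval contains $\alpha$, and the values $n$ read in successive rounds tend to infinity. Hence the machine halts if and only if $\alpha\in U$.

Apply Lemmas 8, 9, and 10 in turn. The resulting paired system has an ordered solution if $\alpha\notin U$ and no solution if $\alpha\in U$. By Lemmas 11 and 12, the flow $x^{\mathcal P}$ in its network is maximum and quickest in the first case, and neither in the second. Lemma 2 converts the network into a pattern. Every step is effective and independent of $\alpha$. □

**Theorem 2 (Dichotomy)** *Let $\alpha\in(0,1)$ be fixed. If $\alpha$ is rational, then* TCO($\alpha$) *is solvable in polynomial time. If $\alpha$ is irrational, then* TCO($\alpha$) *is undecidable, and so is the question whether the flow $x^{\mathcal P}$ of a given pattern is quickest.*

*Proof* The rational case follows from Lemma 3. Given a Turing machine, consider the program that simulates it on the empty input and lists the interval $(0,1)$ if the simulation ends. Theorem 1 computes a pattern from this program. For every irrational $\alpha$, its flow is maximum and quickest if the Turing machine runs forever, and neither if it halts. □

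The input can also be moved from the graph into the transit times.

**Corollary 1** *There is a fixed pattern for which no algorithm decides, given $N\in\mathbb N$, whether $x^{\mathcal P}$ is maximum for $\alpha=1/(N+\sqrt2)$.*

*Proof* Let $H\subseteq\mathbb N$ be computably enumerable and undecidable. Apply Theorem 1 to the intervals $(1/(N+2),\,1/(N+1))$ with $N\in H$. □

Finally, the piecewise analytic dual solutions that are available in [9] for shortest paths with rational transit times have no counterpart here, even when strong duality holds.

**Corollary 2** *For every irrational $\alpha\in(0,1)$ there is a two-commodity network with transit times in $\mathbb Z+\mathbb Z\alpha$ and horizon $16$ with the following properties. The primal and dual optima are equal and attained. In every optimal dual solution, some potential $F_v^i$ has jumps that are dense in an interval.*

*Proof* Take the network of Section 5.1 for a machine that never halts. The first claim follows from Lemma 11.

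For any dual solution and any arc $e$, the function $u_e\max\{0,h_e^1,h_e^2\}$ is at least the sum of $h_e^i$ over the paths of $\mathcal P$ through $e$, where $i$ is the commodity of the path. By (2), an optimal dual solution achieves equality almost everywhere. This forces $h_e^i=0$ on ties, $h_e^i\le0$ on entry and exit arcs, and $h_e^1=h_e^2$ on shared arcs. By right-continuity, these relations hold everywhere.

So the measures at the nodes $y_j$, taken in local time, solve the paired system. By Lemma 10, a translate of one of them restricts to the measure $\kappa_{0,0}$ of a solution of (8) and (9). By (11), this measure has an atom at every $\xi_n>\alpha$, and these points are dense in $[\alpha,1]$. □

## A Proofs of technical lemmas

*Proof (of Lemma 1)* (a) Treat each commodity $i$ separately, and process the nodes $v\ne s_i,t_i$ in reverse topological order. Choose a time $\vartheta$ at which the cumulative inflow of $v$ equals its total outflow. Cancel all flow that arrives at $v$ after $\vartheta$.

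Up to $\vartheta$, the storage at $v$ is unchanged. Afterwards it equals the outflow still to come, so it is nonnegative and ends at zero. The storage at the predecessors of $v$ can only grow. Nodes already processed and the flow into $t_i$ are unaffected. Each step adds finitely many breakpoints.

(b) On every arc $e$, cancel the flow that enters after $\Theta-\eta-\tau_e$. Arrivals up to time $\Theta-\eta$ are unchanged, and departures can only decrease. So storage remains nonnegative up to that time, and it is constant afterwards. Each sink loses at most $\eta\sum_eu_e$. Now apply (a) with horizon $\Theta-\eta$. □

*Proof (of Lemma 2)* Replace each arc $e$ by $u_e$ internally disjoint paths. Each consists of $p_e$ unit-capacity arcs with transit time $\alpha$ and $q_e$ with transit time $1-\alpha$. Let different members of $\mathcal P$ use different copies.

A flow in the old network can be split evenly among the copies. Conversely, given a flow in the new network, let $x_e^i$ be the total rate entering the copies of $e$. Storage at their inner nodes is nonnegative. Hence the amount they deliver by time $\theta$ is at most $\int_{-\infty}^{\theta-\tau_e}x_e^i$. By time $\Theta$ they deliver all of $\int x_e^i$. So $x_e^i$ vanishes almost everywhere after $\Theta-\tau_e$, and we obtain a flow in the old network with the same values. □

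*Proof (of Lemma 3)* Let $\eta:=|\alpha-\alpha'|$, and let $d(v)\le m$ be the largest number of arcs on a path ending at $v$. Given a flow for $\alpha$, delay the rates on all arcs leaving $v$ by $\eta\,d(v)$.

With the transit times for $\alpha'$, arrivals along an arc $(v,w)$ are delayed by at most $\eta(d(v)+1)\le\eta\,d(w)$. We thus obtain a flow for $\alpha'$ with the same value and horizon $16+\eta m$. By Lemma 1(b), returning to horizon $16$ loses at most $2m^2\eta$. Since the paths are arc-disjoint, $|x^{\mathcal P}|$ changes by at most $m\eta$. By symmetry, $|\Delta(\alpha)-\Delta(\alpha')|\le3m^2\eta$.

If $\alpha$ has denominator $q$, average all rates over the intervals $[k/q,(k+1)/q)$. This preserves the capacity constraints and the storage at multiples of $1/q$, and it makes the storage linear in between. Hence (LP) has the value of a rational linear program with $O(qm)$ variables, which can be solved in polynomial time. □

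*Proof (of Lemma 10)* We transform the system in five steps. Each Dirac measure is regarded as an unknown probability measure with a one-point window.

*Step 1: probability measures.* For each unknown $\mu$ with window $I$, introduce probability measures $\hat\mu,\hat\mu'$ with window $[0,4]$ and $\mu^\circ$ with window $I$. Require
$$
\hat\mu+\hat\mu'=\mu^\circ+\delta_4 . \tag{14}
$$
Then $\hat\mu$ is concentrated on $I\cup\{4\}$, and we recover $\mu$ as $\hat\mu|_I$. Conversely, suppose that $\mu$ has mass $M\le1$, and pick $a\in I$. Then (14) holds with
$$
\hat\mu=\mu+(1-M)\delta_4,\qquad\hat\mu'=(1-M)\delta_a+M\delta_4,\qquad\mu^\circ=\mu+(1-M)\delta_a .
$$

*Step 2: equal numbers of terms.* Write each original equation as an equality between a sum of $N_1$ terms and a sum of $N_2$ terms, with repetitions. Replace every original unknown $\mu$ by $\hat\mu$. Choose a power of two $N>\max\{1,N_1+N_2\}$. Add $(N-N_1)\psi_1$ on the left and $(N-N_2)\psi_2$ on the right, where $\psi_1,\psi_2$ are new probability measures with window $[3,5]$.

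All shifts lie in $(-1,1)$. Restricting the new equation to $(-\infty,3)$ therefore recovers the original one.

Conversely, suppose that the original equation holds, with mass $M$ on both sides. The padding of Step 1 contributes measures $D_1$ on the left and $D_2$ on the right. They are supported in $[3,5]$ and have masses $N_1-M$ and $N_2-M$. Put $D_0:=(N-N_1-N_2+M)\delta_4$. Then
$$
\psi_1:=\frac{D_2+D_0}{N-N_1},\qquad\psi_2:=\frac{D_1+D_0}{N-N_2}
$$
are probability measures that satisfy the new equation.

*Step 3: midpoints.* Every equation, including (14), now has the same number of terms on both sides, and this number is a power of two greater than $1$. Average each side along a complete binary tree. Use a new unknown with window $[-1,5]$ for each inner vertex, and the same unknown for the two roots. This gives an equivalent system of equations $A+B=2C$ between terms supported in $[-1,5]$.

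*Step 4: order.* For each term $A$ that occurs, introduce unknowns $A^-,A^+$ with window $[-1,5]$ and the equations
$$
A-A^-=A^--\delta_{-1},\qquad\delta_5-A^+=A^+-A . \tag{15}
$$
They say that $A^-=(A+\delta_{-1})/2$ and $A^+=(A+\delta_5)/2$. Replace each equation $A+B=2C$ by the equivalent equation
$$
C^+-A^-=B^+-C^- . \tag{16}
$$
In every difference in (15) and (16), the subtracted measure has the larger distribution function. For (15) this is immediate. For (16), the distribution functions of $A^-$ and $C^-$ are at least $1/2$ on $[-1,5)$, while those of $B^+$ and $C^+$ are at most $1/2$ there. Outside this interval all four agree.

*Step 5: sorts.* Replace each unknown $\mu$ by copies $\mu^1,\mu^2$ of sorts $1$ and $2$ with the same window. Use sort $1$ on the left and sort $2$ on the right of every equation. For each $\mu$ add
$$
\mu^1-\delta_{-1}^1=\mu^2-\delta_{-1}^2 .
$$
This forces $\mu^1=\mu^2$, and again the subtracted measures have the larger distribution functions.

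Finally, translate all windows by $4$ and add the first equation required of a paired system. Translation commutes with the shifts, so the result has all the stated properties. □
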